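\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,parskip,hyperref}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\e}{\varepsilon}
\newcommand{\roi}{\mathrm{ROI}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{ROI Maximization Against All Sequential Tests:\\A Phase Transition at Nine Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent tests a stream of $N$ innovations and wants to maximize its Return On Investment (ROI), the value it accepts per sample it draws. We study the case in which each innovation has its own distribution over $m$ outcomes, drawn from an arbitrary unknown prior, and the benchmark is the best of all sequential tests for that prior. We determine the minimax rate of convergence for every $m$, up to logarithmic factors: it is $N^{-1/3}$ for $m\le 9$ and $N^{-3/m}$ for $m\ge 9$. More generally, the rate is $N^{-\min\{1/3,\,3/(d+2)\}}$, where $d$ is the dimension of the set of innovations whose value is close to zero. One algorithm attains it without knowing $d$. Its main ingredient is an exploration scheme in which regions of the parameter space pay for the samples they request. This scheme evaluates all relevant tests at once, each with an error proportional to its own expected cost.
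\end{abstract}

\section{Introduction}
A company with many ideas and limited traffic must decide how long to test each idea before adopting or dropping it. Cesa-Bianchi, Cesari, Mansour, and Perchet \cite{ccmp} cast this as online maximization of the return on investment. They learn the best policy in a given nested family at rate $N^{-1/3}$, with a factor depending on a cap on the test length, and conjecture that this rate is optimal. In their families, all policies share one decision rule, so much of the test is designed before learning starts. In this paper, we ask what it costs to learn the whole test.

\paragraph{A motivating example.}
Suppose that a company cares about purchases, and also records whether each user in a test clicks, complains, and returns. The extra metrics earn nothing, but they can be very informative. For instance, changes that slightly raise both clicks and complaints may usually be harmful. An analyst who knew all such patterns could end many tests long before the purchase data became conclusive. The patterns must be learned from earlier tests, however, and their number grows quickly with the amount of detail recorded. How much detail can be exploited before learning slows down?

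\paragraph{The model.}
Each sample is one of $m$ outcomes with known payoffs. An innovation is a distribution over the outcomes, and its value is its expected payoff. Innovations are drawn i.i.d.\ from an unknown prior. The agent samples the current innovation for as long as it wishes, accepts or rejects it, and never observes its value. This is the general model described in the introduction of \cite{ccmp}, on a finite outcome space. Their analysis is written for $m=2$, where the value determines the distribution. We compete against \textsl{all} stopping and decision rules, with no cap on their length.

\paragraph{Challenges.}
The number of policies of length $k$ is doubly exponential in $k$, and running a policy does not reveal its reward. Moreover, a good policy may drop almost every innovation after one sample and test a rare few at great length. Evaluating it by sampling every innovation at that length is far too expensive. Exploration has to be as selective as the unknown optimal policy, before we know what that policy selects.

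\paragraph{Main contributions.}
We show that the difficulty of the problem is governed by the \textsl{borderline dimension} $d$ of the prior, a covering exponent of the innovations with value near zero (Section~\ref{s:setting}). It is at most $m-2$. We obtain the following minimax rates, with upper and lower bounds that match up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
\toprule
 & borderline dimension $d$ & arbitrary prior\\
\midrule
online, over $N$ tasks & $N^{-\min\{1/3,\ 3/(d+2)\}}$ & $N^{-\min\{1/3,\ 3/m\}}$\\
after $N$ training samples & $N^{-\min\{1/2,\ 3/(d+2)\}}$ & $N^{-\min\{1/2,\ 3/m\}}$\\
\bottomrule
\end{tabular}
\end{center}
Thus, against all policies, the exponent $1/3$ conjectured in \cite{ccmp} is correct if and only if $m\le9$. In the example, three yes/no metrics ($m=8$) leave the exponent unchanged, while a fourth lowers it to $3/16$.

The upper bounds rest on Cost-Sharing Exploration (COSE, Section~\ref{s:cose}), which we turn into an online algorithm that adapts to $d$ (Theorem~\ref{t:upper}). The lower bounds (Theorem~\ref{t:lower}) also show that selective exploration is necessary. If the length of each training test is fixed before it starts, the rate in the second row becomes polynomially worse for every $d>2$.

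\paragraph{Limitations.}
We treat $m$ as a constant. The powers of $\ln N$ in our upper bounds grow with $m$, and we have not tuned the algorithms for practical use. The rates are worst-case, and the priors in the lower bounds depend on $N$.

\section{Related Work}
To our knowledge, no minimax rate depending on the dimension was known for this problem. We review the closest settings and the ideas we borrow from them.

\paragraph{ROI maximization.}
From \cite{ccmp} we take the protocol, the performance measure, and two ideas: doubling a test gives an unbiased estimate of its reward, and a policy with positive ROI limits how long optimal tests can be. The exponent $1/3$ is typical of problems in which only suboptimal actions are informative, such as weakly observable feedback graphs \cite{alon} and online testing with missing outcomes \cite{chen}. Our $N^{-1/3}$ lower bound follows this familiar pattern.

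\paragraph{Repeated A/B testing.}
Azevedo et al.\ \cite{azevedo}, Schmit et al.\ \cite{schmit}, and Sudijono et al.\ \cite{sudijono} optimize a testing program for a given prior. Tripuraneni et al.\ \cite{proxy} use past experiments to choose a weighted combination of proxy metrics. We instead quantify the loss caused by not knowing the prior, when auxiliary information may be used in any way.

\paragraph{Empirical Bayes.}
Karunamuni \cite{karunamuni} studies the convergence of empirical Bayes stopping rules for tests of bounded length. You \cite{you} bounds the regret of designing a one-shot experiment from earlier studies. The closest recent work is \cite{retest}, which finds minimax training budgets for decisions based on a \textsl{fixed} number of binary trials on one or two arms. Two of our tools have counterparts there: averaging over splits of a longer record, and a lower bound that hides independent decisions at many separated locations. In our problem, the length of the test is itself learned, and errors must be small relative to its expected cost. These two features produce our exponents and call for a different exploration scheme.

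\paragraph{Adaptive exploration.}
Lee and Valiant \cite{lee} estimate the fraction of positive coins in a population by abandoning unpromising coins early. We need estimates for all stopping rules simultaneously, a goal similar to reward-free exploration in reinforcement learning \cite{jin}. The borderline dimension, and the idea of refining only where needed, are modeled on the zooming dimension of Lipschitz bandits \cite{zooming}. Our charging argument is in the spirit of primal-dual analyses of facility location \cite{jain}.

\section{Setting and Notation}
\label{s:setting}
There are $m\ge2$ outcomes with known payoffs $z_1=1$, $z_2=-1$, and $z_3,\dots,z_m\in[-1,1]$, not necessarily distinct. The \textsl{value} of a distribution $p$ on $\{1,\dots,m\}$ is $\mu(p)=\sum_i z_ip_i$. An instance is an unknown prior $G$ over these distributions. In each task $n$:
\begin{enumerate}
\item a hidden distribution $p_n$ is drawn from $G$, independently of the past;
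\item the agent picks a \textsl{policy} $\pi_n=(\tau,a)$, where $\tau\ge1$ is a stopping time and $a\in\{0,1\}$ is a function of the first $\tau$ samples;
\item the agent draws $\tau$ i.i.d.\ samples from $p_n$ and earns $a\,\mu(p_n)$, which it does not observe.
\end{enumerate}
For a policy $\pi=(\tau,a)$, write
\[
r(\pi)=\E[a\,\mu(p)],\qquad c(\pi)=\E[\tau],\qquad \roi(\pi)=r(\pi)/c(\pi).
\]
Ratios with infinite denominator are $0$. Let $\rho\in[0,1]$ be the supremum of $\roi(\pi)$ over all policies. Randomizing over policies does not increase it. We consider two performance measures:
\[
R_N=\rho-\frac{\sum_{n=1}^N\E[r(\pi_n)]}{\sum_{n=1}^N\E[c(\pi_n)]},
\qquad\qquad
S_N=\rho-\frac{\E[r(\wh\pi)]}{\E[c(\wh\pi)]}.
\]
The first is the online regret of \cite{ccmp}. In the second, the agent draws at most $N$ training samples in total, over as many tasks as it likes, and then outputs a policy $\wh\pi$. Agents may randomize.

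\paragraph{Borderline dimension.}
Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Note that $|\mu(p)-\mu(q)|\le2h(p,q)$. For real $d\in[0,m-2]$ and $B\ge1$, let $\cG(d,B)$ be the set of priors $G$ such that, for every $\eta\in(0,1]$, the set
\[
\{p\in\operatorname{supp}G:\ |\mu(p)|\le\eta\}
\]
can be covered by $B\eta^{-d}\ln(e/\eta)$ Hellinger balls of radius $\eta$. The next lemma is proved in Appendix~\ref{a:prelim}.

\begin{lemma}
\label{l:cover}
If $B$ is large enough in terms of $m$, then $\cG(m-2,B)$ contains every prior.
\end{lemma}

\paragraph{Conventions.}
We let $L=(\ln N)^2$ and assume that $N$ is large enough in terms of $m$. The letter $C$ denotes constants depending only on $m$. A quantity is \textsl{negligible} if it is at most $N^Ce^{-L/C}$, and hence eventually below any fixed power of $1/N$. The letter $\delta$ denotes negligible quantities. Both $C$ and $\delta$ may change from line to line. Asymptotic notation hides constants depending on $m,d,B$, and a tilde also hides powers of $\ln N$.

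Within a task, $Y_j\in\mathbb N^m$ is the vector of outcome counts after $j$ samples, and $\wh p_j=Y_j/j$. We write $\P_p,\E_p$ when the task has distribution $p$. The average $\bar Z$ of $n$ i.i.d.\ variables in $[0,b]$ satisfies
\begin{equation}
\label{e:hoeff}
\P\Bigl(\bigl(\sqrt{\bar Z}-\sqrt{\E\bar Z}\bigr)^2>bu/n\Bigr)\le2e^{-u}.
\end{equation}
This follows from the relative entropy form of Hoeffding's inequality \cite[Theorem~1]{hoeffding} and $\mathrm{kl}(s,t)\ge(\sqrt s-\sqrt t)^2$. Call a task \textsl{typical} if $h(\wh p_j,p)\le\sqrt{L/j}$ for all $j\le N$, whether or not these samples are drawn. Applying \eqref{e:hoeff} to each coordinate shows that, for every $p$, a task is atypical with negligible probability.

\section{Evaluating All Policies at Once (COSE)}
\label{s:cose}
In this section, we fix a guess $\lambda$ for the optimal ROI and a target accuracy $\e$, with $1/N\le\e\le\lambda\le1$.

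\paragraph{Short policies suffice.}
Let $K$ be the smallest power of two with $K\ge3L\lambda^{-2/3}$, so that $4K\le N$. Let
\[
\sigma=\inf\bigl\{j:|\mu(\wh p_j)|>2\sqrt{L/j}\bigr\}
\]
be the time at which the sign of the value becomes evident. Let $\Pi_\lambda$ be the finite set of policies with $\tau\le\min\{\sigma,K\}$, and let $\rho_\lambda$ be the best ROI in it. We prove the following in Appendix~\ref{a:prelim}.

\begin{lemma}
\label{l:short}
If $\rho>\lambda/4$, then $\rho_\lambda\ge\rho-\delta$.
\end{lemma}

\paragraph{From policies to counts.}
We call $k=2,4,8,\dots,2K$ the \textsl{levels}. Let $f_k(x)=\P(Y_k=x)$ under $G$. For $\pi=(\tau,a)\in\Pi_\lambda$, let $I_k=\I\{k/4<\tau\le k/2\}$. Let $\bar z_k$ be the average payoff of samples $k/2+1,\dots,k$. Since $I_ka$ depends only on the first $k/2$ samples,
\begin{equation}
\label{e:decomp}
r(\pi)=\sum_k\E[I_k\,a\,\bar z_k],\qquad c(\pi)=\sum_k\E[I_k\,\tau].
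\end{equation}
Given $Y_k=x$, the first $k$ samples are a uniformly random arrangement of $x$, whatever the prior. Thus, any estimates $\wh f_k$ give computable estimates
\begin{equation}
\label{e:est}
\wh r(\pi)=\sum_{k,x}\wh f_k(x)\,\E[I_k\,a\,\tilde z_k\mid Y_k=x],\qquad
\wh c(\pi)=\sum_{k,x}\wh f_k(x)\,\E[I_k\,\tau\mid Y_k=x],
\end{equation}
where $\tilde z_k$ is $\bar z_k$ clipped to $[-15\sqrt{L/k},15\sqrt{L/k}]$.

We estimate $f_k$ only on a set $W_k$ of count vectors with sum $k$, and set $\wh f_k=0$ elsewhere. The set $W_2$ contains all count vectors with sum $2$. For $k\ge4$, we keep the borderline vectors that are close to something seen at the previous level:
\begin{equation}
\label{e:W}
W_k=\Bigl\{x:\ |\mu(x/k)|\le10\sqrt{L/k},\ \text{ and }\ h(x/k,2x'/k)\le3\sqrt{L/k}\text{ for some $x'$ with }\wh f_{k/2}(x')>0\Bigr\}.
\end{equation}

\paragraph{Splitting the bill.}
Partition $W_k$ into \textsl{cells} according to $(\lfloor\sqrt{x_1}\rfloor,\dots,\lfloor\sqrt{x_m}\rfloor)$. For each cell $v$, pick $x^v\in v$ and define its \textsl{center} $q_v=(x^v+\mathbf 1)/(k+m)$. Every cell gets the same budget. A cell with money left requests samples as long as the data are compatible with its center. One requester pays for each sample, and all cells may use it (Algorithm~\ref{alg:cose}).

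Let $n_v$ be the number of tasks in which $v$ is active. These are the first $n_v$ tasks of its level. Let $E_v$ be the event that $h(\wh p_i,q_v)\le4\sqrt{L/i}$ for all $1\le i<2k$. If $v$ is active and $E_v$ occurs, all $2k$ samples are drawn. We can therefore set, for $x\in v$,
\begin{equation}
\label{e:fhat}
\wh f_k(x)=\frac1{n_v}\sum_{n=1}^{n_v}\bigl[\I\{E_v\}\,\kappa(x\mid Y_{2k})\bigr]_{\text{task }n},
\qquad
\kappa(x\mid y)=\P(Y_k=x\mid Y_{2k}=y)=\frac{\prod_i\binom{y_i}{x_i}}{\binom{2k}{k}}.
\end{equation}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{horizon $N$, guess $\lambda$, accuracy $\e$}
\For{level $k=2,4,\dots,2K$}{
 form $W_k$ and its cells, and let $b_k\gets L^{10}/(k\e)^2$\;
 \While{some cell has paid less than $b_k$}{
  start a task; the cells that have paid less than $b_k$ are \textsl{active} until it ends\;
  \For{$j=1,\dots,2k$}{
   an active cell $v$ \textsl{requests} sample $j$ if $h(\wh p_i,q_v)\le4\sqrt{L/i}$ for all $1\le i<j$\;
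   \lIf{there is no request}{\textbf{break}}
   draw sample $j$ and charge $1$ to the first requester in a fixed order\;
  }
  reject the innovation\;
 }
 compute $\wh f_k$ as in \eqref{e:fhat}\;
}
\Return $\wh r$ and $\wh c$ as in \eqref{e:est}\;
\caption{Cost-Sharing Exploration (COSE)\label{alg:cose}}
\end{algorithm}

\begin{theorem}
\label{t:cose}
For every prior $G$, except with negligible probability, the output of COSE satisfies
\begin{equation}
\label{e:accuracy}
|\wh r(\pi)-r(\pi)|+\lambda\,|\wh c(\pi)-c(\pi)|\le\frac{\e}{10}\,c(\pi)\qquad\text{for all }\pi\in\Pi_\lambda.
\end{equation}
If $G\in\cG(d,B)$, then, except with negligible probability, COSE draws at most $BL^C\e^{-2}\lambda^{-(d-4)_+/3}$ samples.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{a:cose}. Here we ignore logarithms. The danger is a cell that runs out of money after few tasks and is therefore poorly estimated. Such a cell is expensive to reach, because many innovations resemble it for a long time. But then it is also expensive for any policy that reaches it (Lemma~\ref{l:compare}). Summing over all payments turns this into the inequality
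\[
\sum_{v}\frac{\P_{q_v}(\tau>k/4)}{n_v}\lesssim\frac{c(\pi)}{b_k},
\]
valid for all policies simultaneously (Lemma~\ref{l:coverage}). With Markov's inequality $\P(\tau>k/4)\le4c(\pi)/k$, it shows that the part of $f_k$ reached by $\pi$ is estimated with total error $c(\pi)/\sqrt{kb_k}$. Values at level $k$ are of order $k^{-1/2}$, so the error in the reward is $c(\pi)/(k\sqrt{b_k})\approx\e\,c(\pi)$. Finally, level $k$ has about $k^{d/2}$ cells, so it costs $k^{d/2-2}\e^{-2}$ samples.
\end{proof}

\section{Competing Against All Policies (HAC)}
\label{s:hac}
Halve And Commit (Algorithm~\ref{alg:hac}) runs COSE with decreasing values of $\e$. For each $\e$, it halves $\lambda$ until it finds a policy with ROI comparable to $\lambda$. It commits once further accuracy costs more than it can return. We write $\pi_0$ for the policy that draws one sample and rejects.

\begin{algorithm}[t]
\DontPrintSemicolon
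\KwIn{number of tasks $N$ (the algorithm halts when they run out)}
$\pi^\circ\gets\pi_0$\;
\For{$\e=1,\frac12,\frac14,\dots$ as long as $\e\ge1/N$}{
 $\pi'\gets\pi_0$\;
 \For{$\lambda=1,\frac12,\dots,\e$}{
  run COSE$(N,\lambda,\e)$; if it asks for more than $N\e/\lambda$ samples, abort it and go to line~\ref{ln:commit}\nllabel{ln:abort}\;
  let $\wh\pi$ maximize $\wh r/\wh c$ over $\Pi_\lambda$, with maximum $\wh\rho$ (the ratio is $0$ if $\wh c=0$)\;
  \lIf{$\wh\rho\ge3\lambda/8$}{$\pi'\gets\wh\pi$ and \textbf{break}\nllabel{ln:test}}
 }
 $\pi^\circ\gets\pi'$\;
}
run $\pi^\circ$ in all remaining tasks\nllabel{ln:commit}\;
\caption{Halve And Commit (HAC)\label{alg:hac}}
\end{algorithm}

In the \textsl{training version} of HAC, line~\ref{ln:abort} aborts only when the total number of samples would exceed $N$, and the output is $\pi^\circ$. Neither version uses $d$ or $B$.

\paragraph{Where the threshold comes from.}
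Up to logarithms, level $k$ is explored only if $\rho\lesssim k^{-3/2}$, and $\rho$ is the opportunity cost of a sample. Level $k$ therefore forgoes a reward of about
\[
k^{-3/2}\cdot k^{d/2-2}\e^{-2}=k^{(d-7)/2}\e^{-2}.
\]
The shortest tests dominate when $d<7$, and the longest ones when $d>7$.

\begin{theorem}
\label{t:upper}
Uniformly over $G\in\cG(d,B)$, HAC and its training version satisfy, respectively,
\[
R_N=\tO\bigl(N^{-\min\{1/3,\,3/(d+2)\}}\bigr),\qquad
S_N=\tO\bigl(N^{-\min\{1/2,\,3/(d+2)\}}\bigr).
\]
\end{theorem}

\begin{proof}
There are at most $CL$ calls to COSE. For the analysis, let an interrupted call run to completion on an imaginary continuation of the stream. Except with negligible probability, the conclusions of Theorem~\ref{t:cose} hold for every call. Assume that they do.

\textsl{A completed round with accuracy $\e$ yields $\roi(\pi^\circ)\ge\rho-\e$.}
We show along the way that $\rho\le\lambda$ at every call. This is true for $\lambda=1$. Consider a call at which it is true. By \eqref{e:accuracy}, every $\pi\in\Pi_\lambda$ has $\wh c(\pi)\ge0.9\,c(\pi)$. If also $|\roi(\pi)|\le\lambda$, then $|\wh r(\pi)-\roi(\pi)\wh c(\pi)|\le\e c(\pi)/10$, and so
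\[
|\wh r(\pi)/\wh c(\pi)-\roi(\pi)|\le\e/9.
\]
This applies to the best policy in $\Pi_\lambda$. It also applies to $\wh\pi$, because $\wh r(\pi_0)=0$ forces $\wh r(\wh\pi)\ge0$ and hence $\roi(\wh\pi)\ge-\e/10$. Therefore
\[
\rho_\lambda-\e/9\le\wh\rho\le\roi(\wh\pi)+\e/9 .
\]
The $\delta$ in Lemma~\ref{l:short} is at most $\e/72$. If the test at line~\ref{ln:test} succeeds, then $\rho\ge3\lambda/8-\lambda/9>\lambda/4$, and the lemma gives $\roi(\wh\pi)\ge\rho-\e$. If it fails, then either $\rho\le\lambda/4$, or the lemma gives $\rho\le3\lambda/8+\lambda/9+\lambda/72=\lambda/2$. This preserves the bound $\rho\le\lambda$. If all tests of the round fail, then $\rho\le\e/2$ and $\pi_0$ is good enough.

\textsl{Online regret.}
Let $\Lambda=BL^C$ be the factor in Theorem~\ref{t:cose}, let $\beta=\max\{3,(d+2)/3\}$, and let $\e_\star=(\Lambda/N)^{1/\beta}\ge1/N$. A call that needs $T$ samples satisfies
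\begin{equation}
\label{e:price}
\lambda T\le\Lambda\e^{-2}\lambda^{-(d-7)_+/3}\le\Lambda\e^{1-\beta}.
\end{equation}
For $\e\ge\e_\star$, this is at most $N\e_\star\le N\e$, so the call is not aborted. For $\e<\e_\star$, line~\ref{ln:abort} limits the call to $N\e_\star/\lambda$ samples. Since $\rho\le\lambda$, the total number $T_{\rm ex}$ of exploration samples satisfies $\rho T_{\rm ex}\le CLN\e_\star$. Also, if line~\ref{ln:commit} is reached, then $\roi(\pi^\circ)\ge\rho-2\e_\star$.

Let $\bar r$ and $\bar c\ge N$ be the expected total reward and cost. Exploration earns nothing. The total cost is always at most $N^3$, so the excluded event contributes a negligible amount. Hence
\[
\rho\,\bar c-\bar r\le CLN\e_\star+2\e_\star\bar c+\delta.
\]
Dividing by $\bar c$ gives $R_N=\tO(N^{-1/\beta})$.

\textsl{Training version.}
Let $\alpha=\max\{2,(d+2)/3\}$. All calls with accuracy at least $\e$ together use at most $CL\Lambda\e^{-\alpha}$ samples. So every round with $\e\ge\e'=(CL\Lambda/N)^{1/\alpha}$ is completed, and $S_N\le2\e'+\delta$.
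\end{proof}

If $\rho>0$, using $\lambda\ge\rho$ in \eqref{e:price} also gives $R_N=\tO(\rho^{-(d-7)_+/9}N^{-1/3})$. The slower rates thus concern programs with small returns, in which long tests can pay off.

\section{Matching Lower Bounds}
\label{s:lower}
Call an agent \textsl{fixed-length} if it chooses the number of samples of each training task before seeing any of them. The choice may depend on earlier tasks, and the output may be any policy. The exploration phase of the CAPE algorithm \cite{ccmp} has this form.

\begin{theorem}
\label{t:lower}
Let $d\in[0,m-2]$, and let $B$ be large enough in terms of $m$. Every agent satisfies
\[
\sup_{G\in\cG(d,B)}R_N=\Omega\bigl(N^{-\min\{1/3,\,3/(d+2)\}}\bigr),\qquad
\sup_{G\in\cG(d,B)}S_N=\Omega\bigl(N^{-\min\{1/2,\,3/(d+2)\}}\bigr).
\]
Every fixed-length agent also satisfies $\sup_{G\in\cG(d,B)}S_N=\Omega(N^{-3/(d+4)})$.
\end{theorem}

\begin{proof}[Proof sketch]
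The theorem is the combination of Lemmas~\ref{l:two} and~\ref{l:many}, proved in Appendix~\ref{a:lower}. The first gives the exponents $1/3$ and $1/2$, using two priors that can be told apart only by drawing a wasteful second sample. In the second, most innovations are obviously bad. A fraction $1/K$ of them is spread over about $K^{d/2}$ families, and each family has a value of order $K^{-1/2}$ with a random sign. Given the prior, a test can identify the family from $K$ samples and look up its sign, for an ROI of order $K^{-3/2}$. While $N\lesssim K^{1+d/2}$, the agent meets a typical family only a constant number of times and cannot match this.
\end{proof}

Together with Lemma~\ref{l:cover}, the two theorems give our final result.

\begin{corollary}
For every $m\ge2$, the minimax value of $R_N$ over all priors is $\widetilde\Theta(N^{-\min\{1/3,\,3/m\}})$, and that of $S_N$ is $\widetilde\Theta(N^{-\min\{1/2,\,3/m\}})$. If innovations may be arbitrary distributions on $[-1,1]$, no agent competes with all policies at a polynomial rate.
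\end{corollary}

The last claim holds because this model contains an $m$-outcome model for every $m$.

\section{Conclusions and Open Problems}
We determined how fast the ROI-optimal sequential test can be learned on any finite outcome space. Up to seven dimensions of variation among borderline innovations leave the exponent $1/3$ unchanged, and every further dimension lowers it. We do not know the right logarithmic factors, or the rate when $m$ grows with $N$. Gaussian observations with several metrics are another open case. Our $N^{-1/3}$ lower bound relies on an atom in the law of the first sample, so faster rates may be possible there in low dimension.

\appendix

\section{Proofs of the Preliminary Lemmas}
\label{a:prelim}

\begin{proof}[Proof of Lemma~\ref{l:cover}]
Take a maximal $\eta$-separated subset of $\{p:|\mu(p)|\le\eta\}$, with $M$ points. It is an $\eta$-cover. For $p$ in this subset and integers $0\le j\le1/\eta$, the vectors $(1+j\eta)\sqrt p$ are $\eta$-separated in $\mathbb R^m$, and there are at least $M/\eta$ of them. The open balls of radius $\eta/2$ around them are disjoint and lie in
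\[
\Bigl\{w\in[-3,3]^m:\ \Bigl|\sum_i z_iw_i^2\Bigr|\le7\eta\Bigr\}.
\]
For fixed $w_3,\dots,w_m$, the product $(w_1+w_2)(w_1-w_2)$ is confined to an interval of length $14\eta$. So this set has volume at most $C\int_{-6}^6\min\{12,14\eta/|s|\}\,ds\le C\eta\ln(e/\eta)$. Comparing volumes gives $M\eta^{m-1}\le C\eta\ln(e/\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:short}]
Fix $\nu\in(\lambda/4,\rho)$ and a policy whose \textsl{profit} $r-\nu c$ is nonnegative. Let $j=\lceil\nu^{-2/3}\rceil\le6\lambda^{-2/3}$ and $\ell=\lfloor L/8\rfloor$, so that $4j\ell\le K$. Put $u_i=\P(\tau>4ji)$. We first enforce $\tau\le K$.

Suppose that $u_{i+1}\le u_i/2$ for all $0\le i<\ell$. Then rejecting at time $4j\ell$, if the policy is still running, lowers the profit by at most $2^{-\ell}$, which is negligible.

Otherwise, $u_{i+1}>u_i/2$ for some $i<\ell$. On the event $A=\{\tau>4ji\}$, replace the rest of the policy by the following rule: draw $j$ fresh samples and accept if their average payoff is positive. By Hoeffding's inequality, its expected reward given $p$ is at least $\mu_+-|\mu|e^{-j\mu^2/2}\ge\mu_+-j^{-1/2}$. Since $j^{-1/2}\le\nu j$, the new continuation has profit at least $\E[\mu_+\I\{A\}]-2\nu ju_i$. The old one had profit at most $\E[\mu_+\I\{A\}]-4\nu ju_{i+1}$, which is smaller.

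Next, if $\sigma<\tau$, stop at $\sigma$ and accept exactly when $\mu(\wh p_\sigma)>0$. This does not increase the cost. On a typical task, $\mu(\wh p_\sigma)$ has the sign of $\mu(p)$, so the reward falls by at most $\delta$. We obtain a policy in $\Pi_\lambda$ with profit at least $-\delta$, hence with ROI at least $\nu-\delta$. Let $\nu\uparrow\rho$.
\end{proof}

\section{Technical Lemmas for Theorem~\ref{t:cose}}
\label{a:cose}
When analyzing level $k$, we condition on the earlier levels, so that its cells are fixed. Since $k\le2K\le12L\e^{-2/3}$,
\begin{equation}
\label{e:budget}
b_k/k=L^{10}/(k^3\e^2)\ge L^6 .
\end{equation}
Each cell pays between $b_k$ and $b_k+2k$ in total, and each task draws at least one sample. Hence a level always ends within $H=N^{m+3}$ tasks. All union bounds below involve at most $N^C$ events.

The first lemma says that a stopping rule cannot be cheap on one distribution and expensive on a nearby one. It holds even if the two distributions have different supports.

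\begin{lemma}
\label{l:compare}
For all distributions $p,q$, all stopping times $\tau\ge1$, and all integers $j\ge1$,
\[
\E_q[\tau\wedge j]\le\bigl(2+j\,h(p,q)^2\bigr)^2\,\E_p[\tau\wedge j].
\]
\end{lemma}
\begin{proof}
View $\tau\wedge j$ as a finite tree of outcome sequences $w$, with internal nodes $\mathcal I$ and leaves $\mathcal L$. Let $P(w)$ and $Q(w)$ be the probabilities of $w$ under $p$ and $q$, and write $h=h(p,q)$. Then
\[
c_p:=\E_p[\tau\wedge j]=\sum_{w\in\mathcal I}P(w)=\sum_{w\in\mathcal L}|w|\,P(w),
\]
and similarly for $c_q$. Put $A=\sum_{\mathcal I}\sqrt{PQ}\le\sqrt{c_pc_q}$. The sum of $\sqrt{PQ}$ over the children of $w$ is $(1-h^2/2)\sqrt{P(w)Q(w)}$. Summing over $w\in\mathcal I$ gives $\sum_{\mathcal L}\sqrt{PQ}+A-1=(1-h^2/2)A$, that is,
\[
\sum_{\mathcal L}\bigl(\sqrt P-\sqrt Q\bigr)^2=h^2A.
\]
By the reverse triangle inequality,
\[
\bigl(\sqrt{c_q}-\sqrt{c_p}\bigr)^2\le\sum_{w\in\mathcal L}|w|\bigl(\sqrt{P(w)}-\sqrt{Q(w)}\bigr)^2\le jh^2\sqrt{c_pc_q}.
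\]
Expanding the square yields $c_q\le(2+jh^2)\sqrt{c_pc_q}$.
\end{proof}

\begin{lemma}
\label{l:coverage}
Except with negligible probability, the cells of level $k$ satisfy, for all $\pi=(\tau,a)\in\Pi_\lambda$ simultaneously,
\[
\sum_v\frac{\P_{q_v}(\tau>k/4)}{n_v}\le\frac{CL^4c(\pi)}{b_k}.
\]
\end{lemma}
\begin{proof}
Let $\phi_{n,v}\in[0,2k]$ be the payment of $v$ in task $n$ of the level, and let $\bar\phi_{n,v}$ be its conditional expectation given the earlier tasks. Both vanish for $n>n_v$, because activity is determined before a task starts. Since $e^s\le1+2s$ on $[0,1]$,
\[
\E\exp\Bigl(\frac1{2k}\sum_{n\le H}(\phi_{n,v}-2\bar\phi_{n,v})\Bigr)\le1 .
\]
So, except with negligible probability, $b_k\le2\sum_n\bar\phi_{n,v}+2kL$ for all $v$. This event does not involve $\pi$. On it, \eqref{e:budget} gives $\sum_{n\le n_v}\bar\phi_{n,v}\ge b_k/4$, and thus
\begin{equation}
\label{e:life}
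\frac1{n_v}\le\frac4{b_k}\sum_{n\le H}\frac{\bar\phi_{n,v}}{n}.
\end{equation}

Now fix $\pi$ and let $w_v=\P_{q_v}(\tau>k/4)$. Suppose that $v$ pays for sample $j\le2k$ of a typical task with distribution $p$. If $j\ge2$, then $h(p,q_v)\le5\sqrt{L/(j-1)}$, and in any case $h^2\le2$. Hence $j\,h(p,q_v)^2\le50L$. Since $\tau>k/4$ implies $\tau\wedge j\ge j/8$, Lemma~\ref{l:compare} gives
\[
w_v\le\frac8j\,\E_{q_v}[\tau\wedge j]\le\frac{CL^2}{j}\,\E_p[\tau].
\]
Each sample has only one payer. Summing over $j$ therefore shows that $\sum_vw_v\phi_{n,v}\le CL^3\,\E_{p_n}[\tau]$ on a typical task. On an atypical task, the sum is at most $2k$. As $p_n\sim G$ is independent of the past, we get
\[
\sum_vw_v\bar\phi_{n,v}\le CL^3c(\pi)
\]
for every history and every $\pi$. Multiply \eqref{e:life} by $w_v$, sum over $v$, and use $\sum_{n\le H}1/n\le CL$.
\end{proof}

\begin{lemma}
\label{l:kernel}
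For every cell $v$ of level $k$, every $x\in v$, and every count vector $y$ with sum $2k$,
\[
h(x/k,q_v)\le\sqrt{L/k}\qquad\text{and}\qquad\kappa(x\mid y)\le C\,\P_{q_v}(Y_k=x).
\]
\end{lemma}
\begin{proof}
Let $t_i=x^v_i+1\ge1$, so that $|\sqrt{x_i}-\sqrt{t_i}|\le2$. Then
\[
\sqrt k\,h(x/k,q_v)\le\|\sqrt x-\sqrt t\|_2+\sqrt{k+m}-\sqrt k\le3\sqrt m,
\]
which proves the first claim. For the second, we may assume that $y_i\ge x_i$ for all $i$. The standard bounds $\binom{y_i}{x_i}2^{-y_i}\le(y_i+1)^{-1/2}$ and $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$ give
\[
\kappa(x\mid y)\le2\sqrt k\prod_i(x_i+1)^{-1/2}.
\]
Let $\psi_s$ be the Poisson mass function with mean $s$. Then $\P_{q_v}(Y_k=x)=\prod_i\psi_{t_i}(x_i)/\psi_{k+m}(k)$. By Stirling's formula, $\psi_{k+m}(k)\le\psi_k(k)\le k^{-1/2}$ and $\psi_{x_i}(x_i)\ge1/(e\sqrt{x_i+1})$. Finally,
\[
\ln\frac{\psi_{x_i}(x_i)}{\psi_{t_i}(x_i)}=x_i\ln\frac{x_i}{t_i}-x_i+t_i\le\frac{(x_i-t_i)^2}{t_i}\le\frac{4(2\sqrt{t_i}+2)^2}{t_i}\le64 .
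\]
Hence $\P_{q_v}(Y_k=x)\ge C^{-1}\sqrt k\prod_i(x_i+1)^{-1/2}$.
\end{proof}

\begin{lemma}
\label{l:pointwise}
For $x\in v$, let $g_k(x)=CL\,\P_{q_v}(Y_k=x)/n_v$. Except with negligible probability, every $x\in W_k$ satisfies
\[
|\wh f_k(x)-f_k(x)|\le2\sqrt{f_k(x)g_k(x)}+g_k(x)+\delta,
\]
and, if $\wh f_k(x)=0$, also $f_k(x)\le g_k(x)+\delta$.
\end{lemma}
\begin{proof}
As functions of the full sample sequences, the summands in \eqref{e:fhat} are i.i.d. Their mean $\bar f(x)$ satisfies
\[
f_k(x)-\bar f(x)=\E\bigl[\I\{E_v^c\}\,\kappa(x\mid Y_{2k})\bigr]\ge0.
\]
We claim that this is negligible. Condition on $p$. If $h(x/k,p)>\sqrt{L/k}$, the expectation is at most $\P_p(Y_k=x)$, and $Y_k=x$ makes the task atypical. Otherwise, Lemma~\ref{l:kernel} gives $h(p,q_v)\le2\sqrt{L/k}\le3\sqrt{L/i}$ for all $i\le2k$, so $E_v$ holds on every typical task. This proves the claim.

By Lemma~\ref{l:kernel}, the summands lie in $[0,C\,\P_{q_v}(Y_k=x)]$. Apply \eqref{e:hoeff} with $u=L$ and take a union bound over $x$ and the at most $H$ possible values of $n_v$. This gives $\bigl(\wh f_k(x)^{1/2}-\bar f(x)^{1/2}\bigr)^2\le g_k(x)$, and both statements follow.
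\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cose}]
Assume that the conclusions of Lemmas~\ref{l:coverage} and~\ref{l:pointwise} hold at every level. Assume also that every task used by COSE is typical and has its distribution in $\operatorname{supp}G$. This excludes an event of negligible probability.

\textsl{Accuracy.}
Fix $\pi\in\Pi_\lambda$ and write $c=c(\pi)$. Probabilities now refer to a fresh task, with the estimates held fixed. Let $s_k(x)=\P(\tau>k/4\mid Y_k=x)$, which does not depend on the prior, and define
\[
\err_k=\sum_xs_k(x)\,|\wh f_k(x)-f_k(x)|,\qquad
Q_k=\sum_{x\in W_k}s_k(x)g_k(x),\qquad
Z_k=\sum_{x\notin W_k}s_k(x)f_k(x).
\]
Since $\sum_{x\in v}s_k(x)\P_{q_v}(Y_k=x)\le\P_{q_v}(\tau>k/4)$, Lemma~\ref{l:coverage} gives $Q_k\le CL^5c/b_k$.

On a typical task with $\tau>k/4$ and $k\ge4$, we have $\sigma>k/4$, so $|\mu(\wh p_{k/4})|\le4\sqrt{L/k}$. Using typicality and $\bar z_k=2\mu(\wh p_k)-\mu(\wh p_{k/2})$, we deduce
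\begin{equation}
\label{e:small}
|\mu(p)|\le8\sqrt{L/k},\qquad|\mu(\wh p_k)|\le10\sqrt{L/k},\qquad|\bar z_k|\le15\sqrt{L/k}.
\end{equation}
For $k=2$, these bounds are trivial.

We next bound the mass $Z_k$ that COSE ignores. Typical tasks have $h(\wh p_k,\wh p_{k/2})\le3\sqrt{L/k}$. By \eqref{e:W} and \eqref{e:small}, a typical task with $\tau>k/4$ and $Y_k\notin W_k$ must therefore have $\wh f_{k/2}(Y_{k/2})=0$. The second part of Lemma~\ref{l:pointwise} gives
\[
Z_k\le\sum_{x:\,\wh f_{k/2}(x)=0}s_{k/2}(x)f_{k/2}(x)+\delta\le Z_{k/2}+Q_{k/2}+\delta .
\]
As $Z_2=0$ and $1/b_k$ is proportional to $k^2$, it follows that $Z_k\le CL^5c/b_k+\delta$.

Now use the first part of Lemma~\ref{l:pointwise}, the Cauchy--Schwarz inequality, and $\sum_xs_k(x)f_k(x)=\P(\tau>k/4)\le4c/k$. With \eqref{e:budget}, they give
\[
\err_k\le4\sqrt{cQ_k/k}+Q_k+Z_k+\delta
\le\frac{CL^{5/2}c}{\sqrt{kb_k}}
=CL^{-5/2}\sqrt k\,\e\,c .
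\]
By \eqref{e:small}, clipping $\bar z_k$ changes \eqref{e:decomp} only negligibly. There are at most $L$ levels, and $\lambda K^{3/2}\le(6L)^{3/2}$. Comparing \eqref{e:decomp} with \eqref{e:est}, we obtain
\[
|\wh r(\pi)-r(\pi)|\le\sum_k15\sqrt{L/k}\;\err_k+\delta\le\frac{C\e c}{L},
\qquad
\lambda\,|\wh c(\pi)-c(\pi)|\le\lambda\sum_kk\,\err_k\le\frac{C\e c}{L}.
\]
For large $N$, this proves \eqref{e:accuracy}.

\textsl{Number of samples.}
We claim that level $k$ has at most $BL^Ck^{d/2}$ cells. Let $\eta=34\sqrt{L/k}$. If $\eta>1$, there are at most $(\sqrt k+1)^m\le L^C$ cells. Otherwise, take $x\in W_k$, and let $x'$ be as in \eqref{e:W}, lying in a cell $v'$ of level $k/2$. Since $\wh f_{k/2}(x')>0$, the event $E_{v'}$ occurred in some task. Its distribution $p\in\operatorname{supp}G$ satisfies $h(p,q_{v'})\le5\sqrt{2L/k}$, as we see by looking at time $k/2$. By Lemma~\ref{l:kernel},
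\[
h(x/k,p)\le(3+6\sqrt2)\sqrt{L/k}\le12\sqrt{L/k},
\qquad\text{and so}\qquad|\mu(p)|\le(10+24)\sqrt{L/k}=\eta .
\]
Thus $W_k/k$ is covered by $B\eta^{-d}\ln(e/\eta)$ balls of radius $2\eta$. In the coordinates $\sqrt x$, each ball has radius $68\sqrt L$ and meets at most $L^C$ unit cubes of the integer grid. This proves the claim.

Each cell pays at most $2b_k$. The number of samples is therefore at most
\[
BL^C\e^{-2}\sum_kk^{d/2-2}\le BL^C\e^{-2}K^{(d-4)_+/2}\le BL^C\e^{-2}\lambda^{-(d-4)_+/3}.\qedhere
\]
\end{proof}

\section{Technical Lemmas for Theorem~\ref{t:lower}}
\label{a:lower}
We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the chain rule for adaptive sampling: the divergence between two laws of a transcript is the expected sum of the conditional divergences of the observations drawn. We may assume that the agent has finite expected cost on the priors below. Otherwise, its regret on one of them is $\rho$, which exceeds the claimed bound.

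\begin{lemma}
\label{l:two}
Over priors supported on two points, every agent has worst-case $R_N=\Omega(N^{-1/3})$ and $S_N=\Omega(N^{-1/2})$.
\end{lemma}
\begin{proof}
We use only outcomes $1$ and $2$, so that an innovation is determined by its value. Let $0<\gamma\le1/4$. Under $G_\pm$, the value is $\pm\gamma$ with probability $w_\pm=1/(2(1\mp\gamma))$, and $1$ otherwise. Under both priors, the first sample $X_1$ equals $2$ with probability $1/4$, and $\E[\mu]=1/2$. When $X_1=2$, the value is $\pm\gamma$. Call it a \textsl{mistake} to reject such a task under $G_+$, or to accept it under $G_-$. We claim that, under either prior, every policy satisfies
\begin{equation}
\label{e:mistake}
\rho\,c(\pi)-r(\pi)\ge\gamma\,\P(\text{mistake})+\tfrac14\bigl(c(\pi)-1\bigr).
\end{equation}
Write $r(\pi)=1/2-\E[\mu(1-a)]$. Under $G_+$, always accepting after one sample shows that $\rho\ge1/2$, while $r(\pi)\le1/2-\gamma\P(\text{mistake})$. Under $G_-$, accepting exactly when $X_1=1$ shows that $\rho\ge1/2+\gamma/4$. Rejecting immediately after $X_1=1$ gains nothing, because $\E[\mu\mid X_1=1]>0$. Hence $r(\pi)\le1/2+\gamma(1/4-\P(\text{mistake}))+\gamma\P(\tau\ge2)$. As $\P(\tau\ge2)\le c(\pi)-1$, this proves \eqref{e:mistake}.

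Over $N$ tasks, let $A_\pm$ be the expected number of mistakes, and let $N+J_\pm$ be the expected number of samples. Suppose that $R_N\le\gamma/32$ under both priors. Summing \eqref{e:mistake} gives $\gamma N/32\ge\gamma A_\pm+J_\pm/8$. So $A_\pm\le N/32$ and $J_\pm\le\gamma N/4$. On the other hand, $A_++A_-\ge N(1/4-\mathrm{TV})$, where $\mathrm{TV}$ is the distance between the two laws of the transcript. Thus $\mathrm{TV}\ge3/16$.

Enlarge the transcript by revealing whether $\mu=1$ whenever a second sample is requested. First samples contribute no divergence. Given $X_1=2$, the revealed bit is deterministic. Given $X_1=1$, the probability that $\mu\ne1$ is $(4w_\pm-1)/3$. These two numbers lie in $[1/5,5/9]$ and differ by at most $C\gamma$. So the bit contributes at most $C\gamma^2$, as does each later sample. Hence $\mathrm{KL}\le C\gamma^2J_+\le C\gamma^3N$. This contradicts $\mathrm{TV}\ge3/16$ when $\gamma$ is a small constant times $N^{-1/3}$.

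For $S_N$, append to the training transcript one task on which $\wh\pi$ is run, and apply \eqref{e:mistake} to this task alone. If $S_N\le\gamma/32$ under both priors, then again $\mathrm{TV}\ge3/16$, and the task uses at most two samples on average. Now $\mathrm{KL}\le C\gamma^2(N+1)$, a contradiction when $\gamma$ is a small constant times $N^{-1/2}$.
\end{proof}

These priors belong to $\cG(d,B)$ for all $d$ and all $B\ge2$. They settle the case $d=0$ of Theorem~\ref{t:lower}.

\begin{lemma}
\label{l:many}
Let $0<d\le m-2$, and let $B$ be large enough in terms of $m$. Over $\cG(d,B)$, every agent has worst-case $R_N$ and $S_N$ of order at least $N^{-3/(d+2)}$. Every fixed-length agent has worst-case $S_N$ of order at least $N^{-3/(d+4)}$.
\end{lemma}
\begin{proof}
\textsl{The priors.}
Let $D=m-2$, and let $\ell\ge1/d$ be an integer to be chosen. Put
\[
K=512D^24^\ell,\qquad\gamma=\frac1{256\sqrt K},\qquad M=2^{\lfloor d\ell\rfloor-1}.
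\]
Define $U\subset[0,1)^D$ through binary expansions. For each $j\le\ell$, the $j$-th digit is free in the first $\lfloor dj\rfloor-\lfloor d(j-1)\rfloor\le D$ coordinates. All other digits are $0$. Then $U$ has $2M$ points, which are $2^{-\ell}$-separated in the sup norm. For every $j\ge0$, it is covered by at most $2^{dj}$ cubes of side $2^{-j}$.

For $u\in U$, define two distributions $p^{u,\pm}$ by
\[
p^{u,\pm}_{2+i}=\frac{1+u_i}{8D}\quad(1\le i\le D),\qquad
p^{u,\pm}_1=\frac{1-s-t\pm\gamma}2,\qquad
p^{u,\pm}_2=\frac{1-s+t\mp\gamma}2,
\]
where $s=\sum_{i\ge3}p^{u,\pm}_i\in[1/8,1/4]$ and $t=\sum_{i\ge3}z_ip^{u,\pm}_i\in[-1/4,1/4]$. Their values are $\pm\gamma$. Their first two coordinates are at least $1/8$. Hence the $\chi^2$ divergence between them, and so the KL divergence, is at most $16\gamma^2$ in either direction.

Split $U$ into $M$ pairs. Let $\xi:U\to\{+,-\}$ give opposite signs to the two points of each pair. Under $G_\xi$, with probability $1-1/K$ the innovation is a \textsl{dud}, which always produces outcome $2$. Otherwise, it is $p^{u,\xi(u)}$ for a uniform $u\in U$. The \textsl{label} of a task is $u$ or ``dud''. All coordinates of $p^{u,\pm}$ are at least $1/(8D)$, so the maps $u\mapsto p^{u,\pm}$ are $C$-Lipschitz for the Hellinger distance. Therefore $\operatorname{supp}G_\xi$ is covered by $C\eta^{-d}$ balls of radius $\eta$ for all $\eta\le1$, and $G_\xi\in\cG(d,B)$.

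\textsl{A good policy.}
Draw one sample, and reject if it is $1$ or $2$. Otherwise, draw $K$ more. Let $\wh u\in U$ best match the new frequencies of outcomes $3,\dots,m$ in the sup norm, and accept if $\xi(\wh u)=+$. This policy has cost at most $2$. An error $\wh u\ne u$ requires some frequency to deviate by at least $2^{-\ell}/(16D)$. By Chebyshev's inequality, this has probability at most $64D^24^\ell/K=1/8$. The reward is thus at least $\frac{\gamma}{2K}\bigl(\frac18\cdot\frac78-\frac14\cdot\frac18\bigr)$. So, for every $\xi$,
\[
\rho\ge\rho_0:=\frac{\gamma}{64K}=2^{-14}K^{-3/2}.
\]

\textsl{The reward of one task.}
Draw $\xi$ uniformly, and condition on the labels of all tasks, which are independent of $\xi$. Let $T_i$ be the conditional expected number of samples drawn from tasks labeled by pair $i$. Compare the joint laws of the transcript and the other signs under the two orientations of this pair. Only samples from pair $i$ contribute to the divergence. So, in at least one direction, $\mathrm{KL}\le16\gamma^2T_i$, and $\mathrm{TV}\le\gamma\sqrt{8T_i}$. A task labeled by pair $i$ has value $\gamma$ under one orientation and $-\gamma$ under the other. Its conditional expected reward is therefore at most
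\begin{equation}
\label{e:one}
\tfrac{\gamma}{2}\,\mathrm{TV}\le\gamma^2\sqrt{2T_i}.
\end{equation}

\textsl{Online regret.}
Take $\ell=\lceil(\log_2N)/(d+2)\rceil$, which is at least $1/d$ for large $N$. Then $KM\ge N$ and $K\le CN^{2/(d+2)}$. The number $N_i$ of tasks labeled by pair $i$ is binomial with parameters $N$ and $1/(KM)$. Hence
\[
\E\sum_iN_i^2\le\frac NK+\frac{N^2}{K^2M}\le\frac{2N}K.
\]
Let $\bar r$ and $\bar c\ge N$ be the expected total reward and cost, averaged over $\xi$. By \eqref{e:one}, the Cauchy--Schwarz inequality, and $\E\sum_iT_i\le\bar c$,
\[
\bar r\le\gamma^2\,\E\sum_iN_i\sqrt{2T_i}\le2\gamma^2\sqrt{N\bar c/K}\le\frac{2\gamma^2}{\sqrt K}\,\bar c=\frac{\rho_0}2\,\bar c .
\]
So the agent has ROI at most $\rho_0/2$ for some $\xi$. For this prior, $R_N\ge\rho_0/2=\Omega(N^{-3/(d+2)})$.

\textsl{Regret after training.}
Append one task on which $\wh\pi$ is run, and now let $\bar r$ and $\bar c\ge1$ refer to this task alone. Let $N'$ be the expected number of training samples not drawn from duds. With probability $1/K$, the last task is not a dud. Given this event, its pair $i$ is uniform and independent of the training phase, so $T_i$ has mean at most $N'/M+K\bar c$. If $N'\le KM$, then \eqref{e:one} and Jensen's inequality give
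\[
\bar r\le\frac{\gamma^2}K\sqrt{4K\bar c}\le\frac{\rho_0}2\,\bar c .
\]
Hence $S_N\ge\rho_0/2$ for some $\xi$. Since $N'\le N$, the previous choice of $\ell$ works for every agent.

For a fixed-length agent, the length of each training task is independent of its label, so $N'\le N/K$. We can then take $\ell=\lceil(\log_2N)/(d+4)\rceil$. This gives $K^2M\ge N$ and $\rho_0=\Omega(N^{-3/(d+4)})$.
\end{proof}

\end{document}
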